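\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\init}{\mathit{init}}
\newcommand{\n}{\mathbf n}

\title[Multiple Shape Registration near Contact]{Multiple Shape Registration near Contact:\\ Stitched versus Sliding Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape analysis; optimal control; contact; groups of diffeomorphisms.}

\begin{document}

\begin{abstract}
Multishape registration gives one diffeomorphism to each shape and another to the background, so that the background may absorb the distortion created when shapes come close. We determine whether it does, for two analytic surfaces in $\R^3$ matched exactly to a target at distance $\eps$ from a nondegenerate point contact. The kernels are radial with subexponentially decaying Fourier transforms, which excludes Gaussians, and the background energy has a sufficiently small weight $\omega$. With sliding constraints, the minimal normalized energy is asymptotic to $\frac32\omega\log^2\eps$, and the Jacobians of the shapes are $\eps^{o(1)}$. With identity constraints and a common smooth kernel, it is asymptotic to $(1+\frac32\omega)\log^2\eps$, and the tangent Jacobian of both shapes at the contact is $\eps^{1+o(1)}$. This happens even when the target shapes are translates of the template shapes, and a softer background does not prevent it.
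\end{abstract}

\maketitle

\section{Introduction}

Large deformation diffeomorphic metric mapping (LDDMM) compares shapes through an optimal flow of diffeomorphisms \cite{BMTY}, whose Jacobians then serve as markers of shape change. When several shapes share one flow, these markers also react to the narrowing of the space between them. Arguill\`ere, Tr\'elat, Trouv\'e and Younes \cite{ATTY1,ATTY2} addressed this by giving a separate flow to each shape and to the background. The flows are coupled along the boundaries, either pointwise (identity constraints, or stitching) or up to reparametrization (sliding constraints). The experiments of \cite{ATTY2} suggest that both couplings transfer the compression to the background. Other treatments of sliding appear in \cite{RVBS,BXYS}, and a related model for multiple shapes in \cite{Y}.

We ask whether this transfer persists as the shapes approach contact. Two bodies are brought to distance $\eps$ from each other, and the energy of the background has weight $\omega$ relative to that of the shapes. Under the assumptions of Section \ref{sec:setting}, the optimal deformations behave as follows at the contact point. Here $J_\parallel$ and $J_\perp$ are the tangent and normal Jacobians of \cite{ATTY2}, given up to factors $\eps^{o(1)}$.
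\[
\begin{array}{l|c|cc|cc}
 & & \multicolumn{2}{c|}{\text{shapes}} & \multicolumn{2}{c}{\text{background}}\\
 & \text{energy}/\log^2\eps & J_\parallel & J_\perp & J_\parallel & J_\perp\\ \hline
\text{identity (common smooth kernel, $\omega\le 5\cdot10^{-5}$)} & 1+\frac32\omega & \eps & 1 & \eps & \eps\\[2pt]
\text{sliding ($\omega<1/64$)} & \frac32\omega & 1 & 1 & \eps & \eps
\end{array}
\]
Both models therefore protect the normal Jacobian of the shapes, but only sliding protects the tangent one. In the stitched case we also prove a power-law degeneration of the shape Jacobians in the larger range $\omega<2/5$.

The mechanism is the following. The target gap, of order $\eps+|x|^2$, doubles over a distance $\sqrt\eps$. A smooth field compresses nearby points at almost the same rate, so the points of this neck must have been far apart at some earlier time. The background has to contract by $\sqrt\eps$ along the surfaces as well as by $\eps$ across them, and stitched shapes must follow. Most of the work consists in excluding cheaper strategies, in which the surfaces fold or grow thin spikes on the way.

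The closest results that we know of concern landmarks. The geometry of two landmarks is described in \cite{MMM}, and \cite{HPS} characterizes the kernels for which collisions are at infinite distance. In our normalization, the two-point estimate of \cite{HPS} gives the lower bound $(\omega-o(1))\log^2\eps$ in both models. It sees neither the tangential contraction nor the difference between the constraints. An analogous dependence of contact on slip is known for solids in a viscous fluid \cite{H,GHW}. Our proof for identity constraints borrows the idea of iterated reparametrization from Yomdin \cite{Yo}, and that of measuring its cost by exterior powers from \cite{K,Bu}.

Section \ref{sec:setting} describes the problem and states the two theorems. Section \ref{sec:upper} constructs nearly optimal deformations. The matching lower bounds are proved in Section \ref{sec:id} for identity constraints and in Section \ref{sec:sl} for sliding constraints. Section \ref{sec:disc} discusses the scope of the results.

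\section{Multiple Shapes near Contact}\label{sec:setting}

\subsection{Notation}
Points of $\R^3$ are written $X=(x,z)$ with $x\in\R^2$. We use two reproducing kernel Hilbert spaces of vector fields, $H$ for the shapes and $H_b$ for the background. Each has a kernel $\kappa(X-X')\mathrm{Id}$, with $\kappa(X)=\int e^{iX\cdot\xi}\mu(\xi)\,d\xi$ for a radial function $\mu$ such that
\begin{equation}\label{eq:kernel}
\int(1+|\xi|^{2p})\mu\,d\xi<\infty,\qquad \int\xi_1^2\mu\,d\xi=1,\qquad \mu(\xi)\ge C^{-1}e^{-|\xi|^\alpha}\ \text{ for some }\alpha\in(0,1).
\end{equation}
A component $f=\int e^{iX\cdot\xi}\hat f\,d\xi$ has squared norm $\int|\hat f|^2/\mu$. The first condition embeds the space in $C^p_0$. We always take $p\ge2$, and $p=\infty$ means that it holds for all $p$. The second condition is a normalization. Examples are the Mat\'ern kernels $\mu\propto(1+|a\xi|^2)^{-s}$ with $s>p+3/2$ and, for $p=\infty$, $\mu\propto e^{-|a\xi|^{1/2}}$.

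We call a map \emph{regular} if it is Gevrey of a fixed order in $(1,1/\alpha)$. Regular maps include cutoff functions, and are stable under products, composition, inversion and flows. By their Fourier decay, bounded families of regular fields supported in a fixed compact set are bounded in $H$ and $H_b$ (see \cite{Ko,Ro}). A \emph{regular isotopy} is the flow of such a family.

Let $S_1,S_2$ be connected real-analytic surfaces bounding two compact bodies that meet only at $0$. Near $0$ the bodies are $\{z\le g_1(x)\}$ and $\{z\ge g_2(x)\}$, where
\[
g_k(0)=0,\qquad dg_k(0)=0,\qquad d^2(g_2-g_1)(0)>0.
\]
The \emph{target} is $S_1^\eps=S_1$, $S_2^\eps=S_2+\eps e_3$, with closest points $q_1=0$ and $q_2=\eps e_3$. The \emph{template} $(S_1^\init,S_2^\init)$ is the image of one fixed pair $(S_1^{\eps_0},S_2^{\eps_0})$, with $\eps_0$ small, under a regular isotopy. For instance, template and target may consist of the same two balls at different distances. We set
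\[
T=\log(1/\eps).
\]

A control is a triple $u_1,u_2\in L^2(0,1;H)$, $u_3\in L^2(0,1;H_b)$, with flows $\varphi_1,\varphi_2,\varphi_3$ and energy
\[
E(u)=\int_0^1\big(\|u_1\|_H^2+\|u_2\|_H^2+\omega\|u_3\|_{H_b}^2\big)\,dt .
\]
It is \emph{admissible} if $\varphi_k(1)(S_k^\init)=S_k^\eps$ as sets for $k=1,2$, and if it satisfies the chosen constraints of \cite{ATTY2} for $k=1,2$ and all $t$:
\begin{itemize}
\item {\bf Identity constraints:} $\varphi_k(t)=\varphi_3(t)$ on $S_k^\init$.
\item {\bf Sliding constraints:} $\varphi_k(t)(S_k^\init)=\varphi_3(t)(S_k^\init)$.
\end{itemize}
The infima of $E$ are denoted by $E_{\rm id}(\eps)$ and $E_{\rm sl}(\eps)$. An admissible family $(u^\eps)$ is \emph{asymptotically optimal} if its energy is within $o(T^2)$ of the infimum. In particular, minimizers are asymptotically optimal. The lengths $\ell_i=\int\|u_i\|\,dt$ and $\ell=\int(\|u_1\|^2+\|u_2\|^2)^{1/2}dt$ satisfy
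\begin{equation}\label{eq:lengths}
\ell_1^2+\ell_2^2\le\ell^2,\qquad \ell^2+\omega\ell_3^2\le E .
\end{equation}

For a diffeomorphism $\varphi$ acting on a surface, $J_\parallel$ is the local area ratio and $J_\perp=\det d\varphi/J_\parallel$. For $k\in\{1,2\}$ and $i\in\{k,3\}$, we define exponents $a_{ik},b_{ik}$ by writing the Jacobians of $\varphi_i(1)$, at the point of $S_k^\init$ that it sends to $q_k$, as
\[
J_\parallel=\eps^{a_{ik}},\qquad J_\perp=\eps^{b_{ik}}.
\]
Finally, let $D=\prod_{k=1,2}\min_{S_k^\init}\det d\varphi_k(1)$.

\subsection{Main Results}
All limits are taken as $\eps\to0$, with the kernels and $\omega>0$ fixed.

\begin{theorem}[Identity constraints]\label{th:id}
Assume that $p=\infty$.
\begin{itemize}
\item[(i)] Every admissible family with $E=O(T^2)$ satisfies $\ell\ge(1-o(1))T$.
\item[(ii)] If $H=H_b$ and $\omega\le5\cdot10^{-5}$, then $E_{\rm id}(\eps)=(1+\frac32\omega+o(1))T^2$. Every asymptotically optimal family satisfies
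\[
a_{kk}=a_{3k}\to1,\qquad b_{kk}\to0,\qquad b_{3k}\to1\qquad(k=1,2).
\]
\item[(iii)] If $H=H_b$ and $\omega<2/5$, every asymptotically optimal family satisfies $D\le\eps^{\,6-\sqrt{30+15\omega}-o(1)}$, and $6-\sqrt{30+15\omega}>0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Sliding constraints]\label{th:sl}
Assume that $p\ge2$ and $\omega<1/64$. Then $E_{\rm sl}(\eps)=(\frac32\omega+o(1))T^2$. Every asymptotically optimal family satisfies $\ell=o(T)$ and
\[
\sup_t\|d\varphi_k(t)^{\pm1}\|_\infty=\eps^{-o(1)},\qquad a_{3k}\to1,\qquad b_{3k}\to1\qquad(k=1,2).
\]
\end{theorem}

\subsection{Basic Estimates}
For the lower bounds we run time backward, from the target to the template. Let $\psi_i(s)=\varphi_i(1-s)\circ\varphi_i(1)^{-1}$, which is the flow of $v_i(s)=-u_i(1-s)$. Put $S_k(s)=\psi_3(s)(S_k^\eps)$ and $y_s=\psi_3(s)(y)$. Lengths over a backward time interval are written $\ell[s,s']$ and $\ell_i[s,s']$.

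By \eqref{eq:kernel}, the nine linear forms $v\mapsto\partial_jv^i(X)$ are orthonormal, so the Frobenius norm of $dv(X)$ is at most $\|v\|$. In particular, $\psi_i$ changes distances by a factor of at most $e^{\ell_i[s,s']}$ over $[s,s']$. Applying this to $q_1,q_2$ gives
\begin{equation}\label{eq:trivial}
\ell_3\ge T-C .
\end{equation}
Along a trajectory on a moving surface with unit normal $N$, one has $\partial_s\log J_\perp=N\cdot dv\,N$ and $\partial_s\log J_\parallel=\operatorname{div}v-N\cdot dv\,N$. Hence the Jacobians of the flow of $v_i$ over $[s,s']$ satisfy
\begin{equation}\label{eq:jac}
\log^2J_\perp+\tfrac12\log^2J_\parallel\le\ell_i[s,s']^2,\qquad
\big|\log J_\perp+\tfrac12\log J_\parallel\big|\le\sqrt{3/2}\;\ell_i[s,s'].
\end{equation}
For $\psi_i(1)$ at $q_k$, we have $\log J_\parallel=a_{ik}T$ and $\log J_\perp=b_{ik}T$.

The next lemma is a quantitative form of the stability of positive reach \cite{F}.

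\begin{lemma}\label{lem:reach}
There is a constant $C_0\ge1$ such that, with $R(s)=C_0e^{4\ell[s,1]}$, the outer unit normals satisfy
\[
|N(y)\cdot(y'-y)|\le\tfrac12R|y-y'|^2,\qquad |N(y)-N(y')|\le R|y-y'|\qquad(y,y'\in S_k(s)),
\]
and $|N(y)+N(y')|^2\le4R|y-y'|$ for $y\in S_1(s)$, $y'\in S_2(s)$.
\end{lemma}

\begin{proof}
Let $L=\ell[s,1]$ and $\varphi=\varphi_k(1-s)$. Gronwall's lemma gives $|d\varphi^{\pm1}|\le e^L$ and $|d^2\varphi|\le Ce^{2L}$. For template points $a,a'$, the vector $a'-a$ is within $C|a-a'|^2$ of the tangent plane at $a$. Therefore
\[
|N(\varphi(a))\cdot(\varphi(a')-\varphi(a))|\le Ce^{2L}|a-a'|^2\le Ce^{4L}|\varphi(a)-\varphi(a')|^2 .
\]
This is the first inequality. It shows that the two open balls of radius $1/R$ tangent at $y$ lie inside and outside the body.

The inner ball at $y$ and the outer ball at $y'$ are disjoint, and vice versa, so $|\pm R(y-y')-N(y)-N(y')|\ge2$. Adding the two squares gives the second inequality. For the third, the inner balls of the two bodies are disjoint, so $|N(y)-N(y')|\ge2-R|y-y'|$.
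\end{proof}

\section{Construction of Nearly Optimal Deformations}\label{sec:upper}

We first choose a compactly supported profile that realizes linear fields at almost minimal cost.

\begin{lemma}\label{lem:profile}
Fix one of the two spaces and $\theta>0$. There is a regular, compactly supported $\chi:\R\to\R$ with $\chi(0)=1$ and $\|X_j\chi(|X|^2)\|\le1+\theta$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Consider the Hilbert norm $(\int|\xi|^2|\hat f|^2/\mu)^{1/2}=(\sum_j\|\partial_jf\|^2)^{1/2}$. We have $\|\partial_j\kappa\|=1$ and $\partial_j^2\kappa(0)=-1$. For large $b$, the bump $f_0=\exp(-(1-|X|^2)^{-b})\mathbf 1_{|X|<1}$ is regular, and it is analytic off the unit sphere.

Its translates by vectors of length different from $1$ span a dense subspace. Indeed, if $f$ is orthogonal to them, the Fourier transform of the integrable function $|\xi|^2\hat f\,\overline{\hat f_0}/\mu$ vanishes, while $\hat f_0\ne0$ almost everywhere.

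Approximate $\kappa$ by a combination of such translates, and average over rotations. The result $f$ is radial, regular, compactly supported and analytic near $0$. Thus $f=F(|X|^2)$ with $F$ regular and compactly supported on $\R$. Take $\chi=F'/F'(0)$. Then $X_j\chi(|X|^2)=\partial_jf/\partial_j^2f(0)$, and we conclude using $|\partial_j^2(f-\kappa)(0)|\le\|\partial_j(f-\kappa)\|$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $E_{\rm sl}(\eps)\le(\frac32\omega+o(1))T^2$. If $H=H_b$, then $E_{\rm id}(\eps)\le(1+\frac32\omega+o(1))T^2$. For any $H,H_b$ and $\theta>0$, there is an admissible family for identity constraints with $\ell\le(1+\theta)T+O(1)$ and $\ell_3=O(T)$.
\end{proposition}

\begin{proof}
Take $\chi$ from Lemma \ref{lem:profile}, adapted to $H_b$ for sliding and to $H$ for identity constraints. We also write $\chi$ for $\chi(|X|^2)$. Let $\mathcal U$ be an open ball centered at $0$ that contains its support, and let $\beta>0$ be small.

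\emph{Normal form.} The Morse lemma gives an orientation-preserving analytic chart $\vartheta$ with $g_2-g_1=|\vartheta|^2$. For $K>0$, set
\[
\Xi_0(x,z)=\big(K\vartheta(x),\ \beta K^2(z-g_1(x))\big).
\]
For $K=1$, this germ is joined to its linear part by $\Xi_0(tX)/t$, and then to the identity. Cutting off the velocity extends it to the endpoint of a regular isotopy. Composing with a cut-off linear flow, we obtain for every $K$ such an endpoint $\Xi$, equal to $\Xi_0$ on a neighborhood of $0$ independent of $K$.

Let $\Sigma_1=\Xi(S_1)$ and $\Sigma_2(h)=\Xi(S_2+K^{-2}he_3)$, and fix $K$ so large that
\[
\Sigma_1\cap\mathcal U=\{z=0\}\cap\mathcal U,\qquad \Sigma_2(h)\cap\mathcal U=\{z=\beta(h+|x|^2)\}\cap\mathcal U
\]
for small $h$. The surfaces $\Sigma_2(h)$ are transported by $V=K^{-2}\Xi_*e_3$, which equals $\beta e_3$ on $\mathcal U$.

Controls with $u_1=u_2=u_3$ satisfy both constraints. With such controls, and with bounded length, we can go from the template to $(\Sigma_1,\Sigma_2(h_1))$ for a fixed small $h_1$, and from $(\Sigma_1,\Sigma_2(K^2\eps))$ to the target. It remains to decrease $h$ from $h_1$ to $K^2\eps$.

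\emph{Closing the gap.} Let $\dot h=-\chi(-h)h$. This phase lasts $T+O(1)$, and $\int h\,dt=O(1)$. Let $\zeta_0$ be a cutoff supported in $\mathcal U$ and equal to $1$ near $0$. Let $\zeta_1$ be a compactly supported cutoff which, on the support of $1-\zeta_0$, vanishes on $\Sigma_1$ and equals $1$ near $\Sigma_2(0)$. The functions
\[
f_h=\zeta_0\big[\chi(z/\beta+z^2-h)-\chi(-h)\big]+(1-\zeta_0)\zeta_1\big[\chi(|X|^2)-\chi(-h)\big]
\]
form a bounded regular family. They vanish on $\Sigma_1$ and equal $\chi(|X|^2)-\chi(-h)$ on $\Sigma_2(h)$. With $\Theta=(x/2,z)$, set
\[
u_3=-\chi\Theta+hf_hV .
\]
This field is tangent to $\Sigma_1$. On $\Sigma_2(h)$ it equals $\dot hV-\chi(\Theta-hV)$, and $\Theta-hV$ is tangent to $\Sigma_2(h)$ in $\mathcal U$. So $u_3$ moves both surfaces as required.

For sliding constraints, take $u_1=0$ and $u_2=\dot hV$, cut off far away. Then $\ell=O(1)$ and $\ell_3\le\sqrt{3/2}\,(1+\theta)T+O(1)$. For identity constraints, take
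\[
u_1=-\chi\,(x/2,0),\qquad u_2=-\chi\,\big(x/2,\beta(h+|x|^2)\big)+hf_hV .
\]
These fields agree with $u_3$ on $\Sigma_1$ and $\Sigma_2(h)$ respectively. Their norms are at most $(1+\theta)/\sqrt2+\beta\|\chi|x|^2\|+O(h)$. Moreover $\ell_3=O(T)$, and the previous bound on $\ell_3$ holds if $H=H_b$. Reparametrize at constant speed, and choose $\theta$ and then $\beta$ small.
\end{proof}

\section{Identity Constraints}\label{sec:id}

Theorem \ref{th:id} will follow from a stability estimate that does not assume optimality.

\begin{proposition}\label{prop:main}
Let $M\ge1$, $0<\delta<1/2$, and let $r\ge6(M+1)/\delta$ be an integer. Assume that $p\ge r+1$. Consider an admissible family for identity constraints with $\ell+\ell_3\le MT$, and set
\[
\Delta=\ell/T-1+(M+1)\delta,\qquad C_*=18600 .
\]
There are numbers $w=w(\eps)\in[0,M]$ such that, up to errors $o(1)$,
\begin{gather}
\Delta\ge0,\qquad a_{31}\ge1-\delta-C_*\Delta,\qquad b_{31}\ge1-2w-C_*\Delta,\label{eq:m1}\\
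\sqrt{3/2}\;\ell_3/T\ge\tfrac32(1-\delta)+w/5-C_*\Delta,\label{eq:m2}\\
\frac{\log(1/D)}{6T}\ge1-\delta-\sqrt{5/6}\,(\ell/T+M\delta).\label{eq:m3}
\end{gather}
\end{proposition}

We follow a small piece of each surface, and shrink it whenever the flow stretches it. The two pieces cannot separate until they have been reduced to the size of the neck. We then bound the reduction that a given amount of shape deformation can cause.

\subsection{Double Charts}
Let $n=\lceil\sqrt T\rceil$ and $\Lambda=(\ell+\delta\ell_3)/n$. By \eqref{eq:trivial}, $\Lambda\asymp\sqrt T$. Choose $0=s_0<\dots<s_n=1$ such that
\[
\ell[s_{j-1},s_j]+\delta\,\ell_3[s_{j-1},s_j]=\Lambda .
\]
Constants $C$ and $c_0$ below are independent of $\eps$ and $j$. The flows over one step, and their inverses, have derivatives of orders $1$ to $r+1$ bounded by $e^{C\sqrt T}$. Put $\eta=\exp(-T^{2/3})$, and call a quantity \emph{negligible} if it is at most $\eta e^{C\sqrt T}$. Let $\B$ be the closed unit disc. The $C^j$ norm on $\B$ is the largest operator norm of a derivative of order at most $j$.

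A \emph{double chart} at time $s$ is a pair of $C^r$ immersions $P_k:\B\to S_k(s)$, with $P_1(0)=\psi_3(s)(q_1)$, such that the maps $Y_k=(P_k-P_1(0))/\eta$ satisfy:
\begin{itemize}
\item[(a)] $\|dY_k\|_{C^{r-1}}\le1$;
\item[(b)] $Y_2-Y_1=\gamma W$, where $\gamma$ is scalar, $\gamma(0)=\eps$, $d\gamma(0)=0$ and $d^2\gamma(0)>0$;
\item[(c)] $\|\gamma\|_{C^{r-1}}\|W\|_{C^{r-1}}\le\eps^{-M-1}$ and $|Y_2(0)|\le1$.
\end{itemize}
Its \emph{depth} is $A=-\frac12\log\det d^2\gamma(0)$. At time $0$ we take
\[
P_k(y)=q_k+(c_0\eta y,\ g_k(c_0\eta y)),\qquad \gamma=\eps+(g_2-g_1)(c_0\eta y),\qquad W=e_3/\eta,
\]
with $c_0$ small. This double chart has depth $o(T)$.

\begin{lemma}\label{lem:division}
If $A\le(1-\delta)T$, then $|Y_2(0)|+|dY_2(0)-dY_1(0)|\le C\eps^{\delta/2}$.
\end{lemma}

\begin{proof}
Let $\varrho=\eps^{\delta/6}$. For a polynomial $Q=\sum Q_Iy^I$, put $\|Q\|_\varrho=\sum|Q_I|\varrho^{|I|}$. In bounded degree one has the classical inequality $\|Q\|_\varrho\|Q'\|_\varrho\le C\|QQ'\|_\varrho$, which follows by scaling to $\varrho=1$ and by compactness.

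Let $\bar\gamma,\bar W$ be the Taylor polynomials of degree $r-1$. Up to this degree, the coefficients of $\bar\gamma\bar W$ are those of $Y_2-Y_1$, which are bounded. The remaining terms contribute at most $C\eps^{-M-1}\varrho^r\le C$. Hence $\|\bar\gamma\|_\varrho\|\bar W\|_\varrho\le C$.

Since $\|\bar\gamma\|_\varrho\ge C^{-1}e^{-A}\varrho^2$, we obtain $\eps|W(0)|+\eps|dW(0)|\le C\eps^\delta\varrho^{-3}$. By (b), this is the claim.
\end{proof}

\subsection{One Step}
Suppose that a double chart of depth at most $(1-\delta)T$ is given at time $s_{j-1}$. Let $F_i=\psi_i(s_j)\circ\psi_i(s_{j-1})^{-1}$, so that $F_k\circ P_k=F_3\circ P_k$. Define
\[
Z_k=\frac{F_3\circ P_k-F_3(P_1(0))}{\eta},\qquad L_k=dF_k(P_k(0))\quad(k=1,2),\qquad L_3=dF_3(P_1(0)).
\]
Then $dZ_k-L_k\,dY_k$ is negligible in $C^{r-1}$. Moreover $Z_2-Z_1=\gamma\tilde W$, where
\begin{equation}\label{eq:Wtilde}
\tilde W=\Big(\int_0^1dF_3\big(P_1+t(P_2-P_1)\big)dt\Big)W,
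\end{equation}
and the matrix in parentheses differs negligibly from $L_3$ in $C^{r-1}$. By Lemma \ref{lem:division}, $Z_2(0)$ and $dZ_2(0)-dZ_1(0)$ are negligible.

Let $\lambda_{k1}\ge\lambda_{k2}\ge\lambda_{k3}$ be the logarithms of the singular values of $L_k$. If $\dot L=GL$ and $L(0)=\mathrm{Id}$, the curve $L^TL$ has speed at most $2|G|_F$ for the invariant metric on positive definite matrices. Its distance to $\mathrm{Id}$ is $|\log L^TL|_F$ \cite[Chapter 6]{Bh}. Therefore
\begin{equation}\label{eq:budget}
\sum_{k=1}^2\sum_{i=1}^3\lambda_{ki}^2\le\Lambda^2 .
\end{equation}
After a rotation of $\B$, we have $dZ_1(0)e_i=\sigma_it_i$, with $t_1,t_2$ orthonormal and $\sigma_1\ge\sigma_2>0$. Put
\[
x_i=\log\sigma_i,\qquad g=\max(0,\lambda_{11},\lambda_{21}),\qquad \Gamma=e^g .
\]
Then $\|dZ_k\|_{C^{r-1}}\le C\Gamma$. By (a), tangential stretching is paid for by \emph{both} shapes:
\begin{equation}\label{eq:both}
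x_i\le\min(\lambda_{1i},\lambda_{2i})+o(1),\qquad i=1,2 .
\end{equation}

The new chart will be $Y_k'=Z_k\circ\rho_k$ and $\gamma'=\gamma\circ\rho_1$, for embeddings $\rho_k:\B\to\B$ that are bounded in $C^r$ and satisfy $\rho_1(0)=0$. The depth then increases by the \emph{gain} $-\log|\det d\rho_1(0)|$. We state gains up to $O(1)$. The construction depends on the number $m$ of indices $i$ with $\sigma_i\ge\Gamma^{1/2}$.

\subsubsection{The case $m\ge1$}
Let $\pi$ be the orthogonal projection whose kernel is spanned by $t_1,\dots,t_m$, and let $\Gamma_\pi=\max_{k=1,2}|\pi L_k|$. Define $l$ by
\[
1/l=\sigma_2\quad(m=2),\qquad 1/l=\max\big(1,\ \Gamma/\sigma_1,\ \sigma_2,\ \Gamma_\pi^{1/2}\big)\quad(m=1).
\]
In both cases,
\begin{equation}\label{eq:l}
l\le1,\qquad \Gamma l\le\sigma_m,\qquad \sigma_ml\ge1,\qquad l\,|\pi\,dZ_1(0)|\le1,\qquad l^2\Gamma_\pi\le1 .
\end{equation}
Define $\Phi_k:\B\to\R^2$ by taking as $i$th coordinate $t_i\cdot Z_k(ly)/(l\sigma_i)$ if $i\le m$, and $y_i$ otherwise. Up to negligible errors, which vanish for $k=1$, we have $\Phi_k(0)=0$ and $d\Phi_k(0)=\mathrm{Id}$. The higher derivatives are bounded, by \eqref{eq:l}. So $|d\Phi_k-\mathrm{Id}|\le1/2$ on a disc of fixed radius, and $\Phi_k$ has an inverse with values in that disc, defined and bounded in $C^r$ on a smaller fixed disc. Set
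\[
\rho_k(y)=l\,\Phi_k^{-1}(c_0\tau_1y_1,\ c_0\tau_2y_2),\qquad
\tau_i=\begin{cases}1/(l\sigma_i),&i\le m,\\ 1,&i>m.\end{cases}
\]
Then $t_i\cdot Y_k'=c_0y_i$ for $i\le m$. By \eqref{eq:l}, $\tau_i\le1$ and the derivatives of $\pi Z_k(l\,\cdot)$ are bounded. Thus (a) holds if $c_0$ is small.

To check (b), note that $\Phi_2(\rho_2/l)-\Phi_2(\rho_1/l)=-(\Phi_2-\Phi_1)(\rho_1/l)$. Integrating $d\Phi_2$, and then $dZ_2$, along segments gives
\begin{equation}\label{eq:Wprime}
\rho_2-\rho_1=\gamma'\,G\,(\tilde W\circ\rho_1),\qquad Y_2'-Y_1'=\gamma'W',\qquad W'=(\mathrm{Id}+G'G)(\tilde W\circ\rho_1),
\end{equation}
with matrix functions such that $\|G\|_{C^{r-1}}\le C$ and $\|G'\|_{C^{r-1}}\le C\Gamma$.

If $m=2$, the gain is $x_1+x_2$, which is at most $\Lambda$ by \eqref{eq:budget} and \eqref{eq:both}. If $m=1$, the gain is
\[
\max\big(x_1,\ g,\ x_1+x_2,\ x_1+\tfrac12\log\Gamma_\pi\big),
\]
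and we claim that it is at most $0.96\Lambda$. Ignoring errors $o(1)$ in $x_1$ and $x_2$, we have $g/2\le x_1\le g$, $x_2\le g/2$ and $g^2+x_1^2+2(x_2^+)^2\le\Lambda^2$. Hence $x_1\le g\le2\Lambda/\sqrt5$. Next, $g^2\ge\frac12x_1^2+2(x_2^+)^2$, so $\frac32x_1^2+4(x_2^+)^2\le\Lambda^2$ and $x_1+x_2\le\sqrt{11/12}\,\Lambda$.

Finally, $L_k$ maps a vector of length at most $1$ to $\sigma_1t_1$, up to a negligible error. Taking exterior products with this vector gives $x_1+\log|\pi L_k|\le\lambda_{k1}+\lambda_{k2}+o(1)$. For the maximizing $k$, and the other index $k'$,
\begin{equation}\label{eq:fold}
x_1+\tfrac12\log\Gamma_\pi\le\tfrac12(\lambda_{k'1}+\lambda_{k1}+\lambda_{k2})+o(1)\le\tfrac{\sqrt3}2\Lambda+o(1).
\end{equation}
This proves the claim.

\subsubsection{The case $m=0$}
Here $\rho_1=\rho_2=\rho$ is linear, and \eqref{eq:Wprime} holds with $G=0$. If $g<0.995\Lambda$, take $\rho=c_0\Gamma^{-1/2}\mathrm{Id}$. Then (a) holds, and the gain is $g$.

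Suppose instead that $g=\lambda_{k1}\ge0.995\Lambda$. By \eqref{eq:budget}, the five other $\lambda$'s have modulus at most $0.1\Lambda$. Let $e$ be the top left singular vector of $L_k$, and let $f=e\cdot Z_k$. The derivatives of $Z_k-fe$ and of $Z_{k'}$ are $O(e^{0.1\Lambda})$. So is $df(0)$, by \eqref{eq:both}. The other derivatives of $f$ are $O(e^\Lambda)$. There are two possibilities.
\begin{itemize}
\item If $d^2f(0)$ has an eigenvalue of modulus at most $e^{0.9\Lambda}$, rotate $\B$ so that its eigenvector is $e_2$. Take $\rho=c_0\operatorname{diag}(e^{-0.5\Lambda},e^{-0.45\Lambda})$. Then (a) holds, and the gain is $0.95\Lambda\le g$.
\item Otherwise, take $\rho=c_0\Gamma^{-1/2}\mathrm{Id}$ again. The gain is $g\le\Lambda$. We call this a \emph{spike step}.
\end{itemize}

\subsubsection{Termination}
By \eqref{eq:Wtilde} and \eqref{eq:Wprime}, each step multiplies both $|Y_2(0)|$ and $\|\gamma\|_{C^{r-1}}\|W\|_{C^{r-1}}$ by at most
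\begin{equation}\label{eq:growth}
C\exp\big(\ell[s_{j-1},s_j]+\ell_3[s_{j-1},s_j]\big).
\end{equation}
The second quantity therefore stays below $\eta^{-1}C^ne^{MT}\le\eps^{-M-1}$, and Lemma \ref{lem:division} gives $|Y_2'(0)|\le1$. Thus (c) holds for the new chart.

There is no double chart at time $1$, because the template surfaces are a fixed distance apart. So the construction stops earlier, with a depth larger than $(1-\delta)T$. We assign gain $0$ to the remaining steps, and obtain
\begin{equation}\label{eq:gains}
\sum_{j=1}^n\mathrm{gain}_j\ge(1-\delta)T-o(T).
\end{equation}

\subsection{Counting the Steps}
Call a step \emph{flat} if $m=2$ and $x_1+x_2\ge0.995\Lambda$. Call it \emph{slow} if it is neither flat nor a spike step. The steps after termination count as slow. Let $n_{\rm flat}$, $n_{\rm spike}$ and $n_{\rm slow}$ be the numbers of steps of each type. Every gain is at most $\Lambda$, and a slow step gains at most $0.995\Lambda$. Since $n\Lambda\le\ell+M\delta T$, \eqref{eq:gains} yields
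\begin{equation}\label{eq:slow}
n_{\rm slow}\Lambda\le200\,\Delta T+o(T).
\end{equation}
Spike steps may gain as much as flat ones, but the spikes have to be removed afterwards.

\begin{lemma}\label{lem:spike}
For small $\eps$, $n_{\rm spike}\le30\,n_{\rm slow}+2$.
\end{lemma}

\begin{proof}
Let $\n_k=\partial_1Y_k\times\partial_2Y_k$ and $\Omega=\max_k\|\n_k\|_{C^1}\le2$. The vector $\tilde\n_k=\partial_1Z_k\times\partial_2Z_k$ is obtained from $\n_k$ by applying $\operatorname{cof}(dF_k\circ P_k)$, which differs negligibly from $\operatorname{cof}L_k$ in $C^1$. Also, $\n_k'=(\tilde\n_k\circ\rho_k)\det d\rho_k$. Since $|\operatorname{cof}L_k|=e^{\lambda_{k1}+\lambda_{k2}}$, every step satisfies $\Omega'\le e^{2\Lambda}\Omega$.

For one of the two shapes, $\lambda_{k1}+\lambda_{k2}\le\Lambda$. As $|\tilde\n_k(0)|$ differs negligibly from $\sigma_1\sigma_2$, a flat step requires $\Omega\ge\frac12e^{-\Lambda/200}$.

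Consider a spike step. We have $|df(0)|\le Ce^{0.1\Lambda}$, $|d^2f(0)^{-1}|\le e^{-0.9\Lambda}$ and $|d^3f|\le Ce^\Lambda$. By the inverse function theorem, $f$ has a critical point $y_*$ with $|y_*|\le Ce^{-0.8\Lambda}$ and $|\det d^2f(y_*)|\ge\frac14e^{1.8\Lambda}$. There $\tilde\n_k$ is parallel to $e$. Since $|(\operatorname{cof}L_k)^Te|=e^{\lambda_{k2}+\lambda_{k3}}$,
\[
|\tilde\n_k(y_*)|\le2e^{0.2\Lambda}\Omega,\qquad \|\tilde\n_k\|_{C^1}\le C\Gamma e^{0.1\Lambda}\Omega,\qquad \|\tilde\n_{k'}\|_{C^1}\le Ce^{0.2\Lambda}\Omega .
\]
The disc $\rho(\B)$ lies within $C\Gamma^{-1/2}$ of $y_*$, and $\det d\rho\le\Gamma^{-1}$. Hence
\begin{equation}\label{eq:thin}
\Omega'\le C\Gamma^{-1/2}e^{0.1\Lambda}\Omega\le e^{-\Lambda/3}\Omega .
\end{equation}
The Gauss curvature of $S_k(s_j)$ at the point with parameter $y_*$ has modulus $\eta^{-2}|\det d^2f(y_*)|/|\tilde\n_k(y_*)|^2\ge\Omega^{-2}$. Lemma \ref{lem:reach} then gives
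\begin{equation}\label{eq:return}
\log(1/\Omega)\le4(n-j)\Lambda+C .
\end{equation}

Now let $U=\max(0,\log(1/\Omega)-\Lambda/10)$. It vanishes before a flat step. It increases by at least $\Lambda/5$ in a spike step, by \eqref{eq:thin}, and decreases by at most $2\Lambda$ in a slow step.

Let $j$ be the last spike step, if there is one. If a flat step comes later, then $n_{\rm spike}\Lambda/5\le2n_{\rm slow}\Lambda$. If not, then $n-j\le n_{\rm slow}$, and \eqref{eq:return} gives
\[
(n_{\rm spike}-1)\Lambda/5-2n_{\rm slow}\Lambda\le4n_{\rm slow}\Lambda+C .
\]
The lemma follows in both cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We omit errors $o(T)$. By \eqref{eq:slow} and Lemma \ref{lem:spike}, $\Delta T\ge0$ and
\[
\Lambda_*:=(n-n_{\rm flat})\Lambda\le6200\,\Delta T .
\]
Let $J_{\parallel,j}$ and $J_{\perp,j}$ be the Jacobians of the background flow over step $j$, along the trajectory of $q_1$. In a flat step, $J_{\parallel,j}=\sigma_1\sigma_2/|\n_1(0)|\ge\sigma_1\sigma_2$. So \eqref{eq:gains} gives
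\begin{equation}\label{eq:sumJ}
\sum_{\rm flat}\log J_{\parallel,j}\ge(1-\delta)T-\Lambda_* .
\end{equation}
In any step, $\log J_{\parallel,j}\ge-\sqrt2\Lambda$, because this is also the tangent Jacobian of $F_1$. The bound on $a_{31}$ follows.

Next we follow the chord $P_2(0)-P_1(0)=\eta Y_2(0)$. In a flat step, $Y_2'(0)=Z_2(\rho_2(0))$ is parallel to the new normal $N'=t_1\times t_2$. By \eqref{eq:Wprime}, $|\rho_2(0)|\le C|Z_2(0)|$. Both this quantity and $N'\cdot dZ_2(0)$ are negligible. Hence $N'\cdot Y_2'(0)$ differs from $N'\cdot L_3Y_2(0)$ by a negligible multiple of $|Y_2(0)|$. Since $|L_3^TN'|=J_{\perp,j}\ge e^{-C\sqrt T}$, we get $|Y_2'(0)|\le2J_{\perp,j}|Y_2(0)|$.

In the other steps we use \eqref{eq:growth}. After termination, we transport the endpoints of the chord by $\psi_3$. Its length is initially $\eps$, and is bounded below at time $1$. If $wT$ is the sum of $\ell_3[s_{j-1},s_j]$ over the steps that are not flat, it follows that
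\begin{equation}\label{eq:sumN}
\sum_{\rm flat}\log J_{\perp,j}\ge T-wT-\Lambda_* .
\end{equation}
The other steps contribute at least $-wT$ to $b_{31}T$, which completes \eqref{eq:m1}. By \eqref{eq:jac}, \eqref{eq:sumJ} and \eqref{eq:sumN},
\[
\sqrt{3/2}\,(\ell_3-wT)\ge\tfrac32(1-\delta)T-wT-\tfrac32\Lambda_* .
\]
This implies \eqref{eq:m2}, since $\sqrt{3/2}-1>1/5$.

For \eqref{eq:m3}, observe from \eqref{eq:both} and \eqref{eq:fold} that each gain is bounded by one of the linear forms
\[
0,\qquad \lambda_{k1},\qquad \tfrac12(\lambda_{11}+\lambda_{12}+\lambda_{21}+\lambda_{22}),\qquad \tfrac12(\lambda_{k'1}+\lambda_{k1}+\lambda_{k2}).
\]
After subtracting $\frac16\sum_{k,i}\lambda_{ki}$, these forms have squared norms $\frac16$, $\frac56$, $\frac12$ and $\frac5{12}$. By \eqref{eq:budget},
\[
\mathrm{gain}_j\le\sqrt{5/6}\,\Lambda+\tfrac16\log(\det L_1\det L_2)+O(1).
\]
Let $q'\in S_2^\eps$ be the point whose trajectory passes through the last center $P_2(0)$. The charts are nested, so this trajectory stays within $\eta$ of the earlier centers. We may thus evaluate $\det L_2$ along it. After termination, the inequality holds with $L_1,L_2$ taken along the trajectories of $q_1,q'$. Summing over $j$, and using \eqref{eq:gains} and $\det d\psi_1(1)(q_1)\det d\psi_2(1)(q')\le1/D$, gives \eqref{eq:m3}.
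\end{proof}

\subsection{Proof of Theorem \ref{th:id}}
In all three parts $E=O(T^2)$, so Proposition \ref{prop:main} applies with a fixed $M$ and every $\delta$. It also applies with the two shapes exchanged. Pass to a subsequence along which $\ell/T$, $\ell_3/T$, $E/T^2$ and the exponents converge, and denote the limits by bars.

Letting $\delta\to0$, we obtain \eqref{eq:m1} and \eqref{eq:m2} for the limits, with $\delta=0$, $\Delta=\bar\ell-1$ and some $w\ge0$. In particular $\bar\ell\ge1$, which is (i).

For (ii), use $\bar\ell_3^{\,2}\ge2\sqrt{3/2}\,\bar\ell_3-\frac32$ and \eqref{eq:lengths} to get
\[
\bar E\ge\bar\ell^{\,2}+\omega\bar\ell_3^{\,2}\ge1+\tfrac32\omega+2(1-C_*\omega)\Delta+\tfrac25\omega w .
\]
Here $C_*\omega<1$, and $\bar E\le1+\frac32\omega$ by Proposition \ref{prop:upper}. Thus $\bar E=1+\frac32\omega$, $\Delta=w=0$, $\bar\ell=1$ and $\bar\ell_3^{\,2}=\frac32$. By \eqref{eq:m1}, $\bar a_{3k}\ge1$ and $\bar b_{3k}\ge1$, and \eqref{eq:jac} forces equality. The constraints give $a_{kk}=a_{3k}$. Finally, $\sum_k(\bar b_{kk}^2+\frac12\bar a_{kk}^2)\le\bar\ell^{\,2}=1$, so $\bar b_{kk}=0$.

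For (iii), \eqref{eq:lengths}, \eqref{eq:trivial} and Proposition \ref{prop:upper} give $\bar\ell^{\,2}\le1+\omega/2$. Insert this in \eqref{eq:m3} and let $\delta\to0$. \qed

\subsection{Remarks}

\subsubsection*{Different kernels}
The constant $1$ in Theorem \ref{th:id}(i) is sharp for any $H$ and $H_b$ with $p=\infty$, by Proposition \ref{prop:upper}. The same proposition shows that, for asymptotically optimal families, $\bar\ell\to1$ as $\omega\to0$. By \eqref{eq:m1} and \eqref{eq:jac}, $\bar a_{kk}\to1$ and $\bar b_{kk}\to0$. So the artifact also occurs with a narrower background kernel, once $\omega$ is small enough for that pair of kernels.

\subsubsection*{Finite smoothness}
When $H=H_b$, the constant $M$ depends only on $\omega$. For large finite $p$, Proposition \ref{prop:main} applies with $\delta=6(M+1)/(p-1)$. The computations above then give the constants and exponents in (ii) and (iii) up to errors that tend to $0$ as $p\to\infty$, for fixed $\omega$. In particular, the shape Jacobians degenerate like a power of $\eps$ for Mat\'ern kernels whose order is large enough in terms of $\omega<2/5$.

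\section{Sliding Constraints}\label{sec:sl}

We now prove Theorem \ref{th:sl}. Here the surfaces remain flat at the scale of the neck, and we can follow the gap directly.

\subsection{Evolution of the Gap}
Consider an asymptotically optimal family. By Proposition \ref{prop:upper}, \eqref{eq:lengths} and \eqref{eq:trivial}, we have $\ell_3=O(T)$ and $\ell^2\le(\omega/2+o(1))T^2$. Thus $\ell<T/10$ for small $\eps$. In this section we use the nondecreasing scale
\[
\eta(s)=T^{-4}/R(s),
\]
which satisfies $\eps^{0.4+o(1)}\le\eta(s)\le T^{-4}$.

For $y\in S_2^\eps$, let $h_s(y)=\operatorname{dist}(y_s,S_1(s))$. This is an absolutely continuous function of $s$. At almost every time, its derivative is that of the distance from $y_s$ to a nearest point of $S_1(s)$, both being transported by $\psi_3$. By Lemma \ref{lem:reach}, the direction of the segment joining them is within $2\sqrt{Rh_s}$ of $\pm N$, where $N$ is the normal to $S_2(s)$ at $y_s$. Therefore
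\begin{equation}\label{eq:gap}
\partial_s\log h_s(y)=N\cdot dv_3(y_s)N+O(T^{-2})\|v_3\|\qquad\text{when }h_s(y)\le2\eta(s).
\end{equation}
By the same lemma, the values of $N\cdot dv_3N$, and those of $\operatorname{div}v_3$, at two points of $S_2(s)$ within distance $\eta(s)$ differ by $O(T^{-2})\|v_3\|$. All these errors integrate to $o(1)$.

\begin{lemma}\label{lem:pair}
Let $y,y'\in S_2^\eps$ satisfy $h_0(y')\ge4h_0(y)$, and suppose that $|y_s-y_s'|\le\eta(s)$ on $[0,s']$. Then $h_s(y)\le\eta(s)/2$ on $[0,s']$. In particular, $s'<1$.
\end{lemma}

\begin{proof}
We have $h_s(y')-h_s(y)\le\eta(s)$, so the bound holds at $s=0$. As long as $h_s(y)\le\eta(s)$, \eqref{eq:gap} applies to both points and gives $h_s(y')\ge3h_s(y)$. Then $2h_s(y)\le\eta(s)$, and we conclude by continuity. At time $1$ the gap is bounded below, so $s'<1$.
\end{proof}

\subsection{Opening the Neck}
Let $n=\lceil\sqrt T\rceil$. For $1\le j\le n+1$, let $\mathcal D_j$ be the component of $\{h_0\le4^j\eps\}$ that contains $q_2$. Nondegeneracy of the contact gives $h_0(y)\ge C^{-1}|y-q_2|^2$. So $\mathcal D_j$ has area at most $C4^j\eps$ and diameter at most $C2^j\sqrt\eps<\eta(0)$. On its boundary $h_0=4^j\eps$, while $h_0(q_2)=\eps$.

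By Lemma \ref{lem:pair}, there is a first time $\tau_j$ at which $\psi_3(s)(\mathcal D_j)$ has diameter $\eta(s)$. These times are nonincreasing in $j$, so some $j\le n$ satisfies $\ell_3[\tau_{j+1},\tau_j]\le C\sqrt T$. Fix this $j$ and put $\tau=\tau_{j+1}$. Let $J_\parallel,J_\perp$ be the Jacobians of $\psi_3(\tau)$ at $q_2$. Then
\begin{equation}\label{eq:neck}
\operatorname{diam}\psi_3(\tau)(\mathcal D_j)\ge\eta(\tau)e^{-C\sqrt T},\qquad
\operatorname{area}\psi_3(\tau)(\mathcal D_{j+1})\le\eps J_\parallel e^{C\sqrt T}.
\end{equation}

Choose $y\in\mathcal D_j$ and $y'\in\partial\mathcal D_{j+1}$ minimizing $|y_\tau-y'_\tau|$, and write $\varrho_s=|y_s-y'_s|$. The connected set $\psi_3(\tau)(\mathcal D_j)$ contains at least $\operatorname{diam}\psi_3(\tau)(\mathcal D_j)/(2\varrho_\tau)$ points at mutual distances at least $2\varrho_\tau$. Around each of them, take the component of $S_2(\tau)$ in the open ball of radius $\varrho_\tau$. These pieces are disjoint and lie in $\psi_3(\tau)(\mathcal D_{j+1})$. Each has area at least $\varrho_\tau^2$, because $R(\tau)\varrho_\tau\le T^{-4}$.

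Together with \eqref{eq:neck}, this gives the first bound below. The second follows from Lemma \ref{lem:pair} and \eqref{eq:gap}:
\begin{equation}\label{eq:pair}
\varrho_\tau\le\eps J_\parallel e^{C\sqrt T}/\eta(\tau),\qquad h_\tau(y)\le\eps J_\perp e^{C\sqrt T}.
\end{equation}

By Lemma \ref{lem:pair} again, there is a first time $\tau'\ge\tau$ with $\varrho_{\tau'}=\eta(\tau')$, and \eqref{eq:gap} applies to $y$ until then. On $[\tau,\tau']$, the unit vector $e=(y'_s-y_s)/\varrho_s$ satisfies $|e\cdot N|\le T^{-4}$. Hence, up to $O(T^{-2})\|v_3\|$,
\[
\partial_s\big(\log h_s(y)+\tfrac12\log\varrho_s\big)=N\cdot dv_3N+\tfrac12\,e\cdot dv_3\,e\le\tfrac{\sqrt5}2\|v_3\| .
\]
After $\tau'$ we use $\partial_s\log h_s(y)\le\|v_3\|$. Since $h_1(y)\ge C^{-1}$ and $\eta(\tau')\ge\eta(\tau)$, we deduce from \eqref{eq:pair} that
\begin{equation}\label{eq:slmain}
\tfrac32T\le\log J_\perp+\tfrac12\log J_\parallel+\tfrac{\sqrt5}2\,\ell_3[\tau,1]+4\,\ell[\tau,1]+C\sqrt T .
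\end{equation}

\subsection{Proof of Theorem \ref{th:sl}}
Let
\[
\mathcal L[s,s']=\int_s^{s'}\Big(\|v_3\|^2+\omega^{-1}\big(\|v_1\|^2+\|v_2\|^2\big)\Big)^{1/2}.
\]
By Proposition \ref{prop:upper}, $\ell_3[0,\tau]+\mathcal L[\tau,1]\le\sqrt{E/\omega}\le\sqrt{3/2}\,T+o(T)$. On the other hand, \eqref{eq:slmain}, \eqref{eq:jac} and the Cauchy--Schwarz inequality give
\[
\tfrac32T\le\sqrt{3/2}\;\ell_3[0,\tau]+\sqrt{5/4+16\omega}\;\mathcal L[\tau,1]+o(T).
\]
Since $5/4+16\omega<3/2$, we conclude that $\mathcal L[\tau,1]=o(T)$ and $\ell_3=\sqrt{3/2}\,T+o(T)$. Then \eqref{eq:lengths} yields the asymptotics of $E_{\rm sl}$ and $\ell=o(T)$. The bound on the shape diffeomorphisms follows from $|d\varphi_k^{\pm1}|\le e^\ell$.

Finally, \eqref{eq:slmain} and \eqref{eq:jac} now give
\[
b_{32}+\tfrac12a_{32}\ge\tfrac32-o(1),\qquad b_{32}^2+\tfrac12a_{32}^2\le\tfrac32+o(1).
\]
Thus $(b_{32}-1)^2+\frac12(a_{32}-1)^2=o(1)$. Exchanging the two shapes gives the same conclusion at $q_1$. \qed

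\section{Discussion}\label{sec:disc}

Under the assumptions above, the choice of constraint decides what the tangent Jacobian measures near a contact. With stitching and a soft background, it is of the order of the gap up to a factor $\eps^{o(1)}$, even if neither shape has changed. With sliding, this contraction takes place in the background alone. Our estimates concern exponents, and they do not show that the Jacobians of sliding shapes stay bounded.

We have studied exact matching of continuous surfaces. The experiments of \cite{ATTY2} use inexact matching of triangulated, overlapping targets, and the theorems make no prediction about them. Gaussian kernels are excluded because Section \ref{sec:upper} needs compactly supported fields. The threshold on $\omega$ in Theorem \ref{th:id}(ii) has not been optimized. We leave open the exact constants for large $\omega$, for stitching with different or finitely smooth kernels, and for LDDMM with a single diffeomorphism.

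\end{document}
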